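# Classifying the Complexity of Finite Reasoning on Entity-Relationship Schemata

Claude

*Autonomous unpublished manuscript*

## Abstract

Class hierarchies and cardinality constraints interact when a database is required to be finite. Calvanese, Lenzerini, and Nardi reduced entity satisfiability and inheritance in the Entity-Relationship model to finite model reasoning in a description logic, and left the exact complexity open. We show that in their model, which has ISA between entities but not between relationships, the two problems are NP-complete and coNP-complete, respectively. Hardness needs no Boolean construct, and no cardinality other than "exactly one", "exactly two", and "any number". We then classify all the languages obtained by fixing any set of cardinality intervals and any selection among cardinality refinement, disjointness, and covering. In three explicitly described cases the problems are complete for NP and coNP, and in all other cases both are solvable in polynomial time. The upper bounds allow binary numbers, relationships of any arity, keys with at least two roles, and identifiers that contain an attribute with an infinite domain or at least two links to other objects.

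## 1. Introduction

A conceptual schema describes the classes of an application and the ways in which their instances may be related. Its constraints often have consequences that the designer has not foreseen: a class may be necessarily empty, or necessarily contained in another one. Some of these consequences hold only because databases are finite, and detecting them requires counting.

For the Entity-Relationship (ER) model, Calvanese, Lenzerini, and Nardi (1999, Theorem 4.9) reduce both questions to finite model reasoning in the description logic ALUNI. Reasoning in that logic is EXPTIME-hard, and they point out that the complexity of the ER problems themselves is open. They also leave keys and weak entities aside.

Later work has narrowed the gap. If infinite states are admitted, reasoning without ISA between relationships is NP-complete in the presence of covering and disjointness, and polynomial without covering (Artale, Calvanese, Kontchakov, Ryzhikov, & Zakharyaschev, 2007). Over finite models, concept satisfiability is NP-complete in the Horn and Boolean variants of DL-Lite with number restrictions (WIMS, 2014). This gives an NP upper bound for schemata with binary relationships. It does not give a lower bound for the ER model, which has no construct for the conjunctive premises of Horn inclusions. Nor does it tell which modeling constructs are responsible for intractability.

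In this paper we obtain the following results, all for finite states.

- In the ER model of Calvanese et al. (1999), satisfiability is NP-complete and inheritance is coNP-complete (Theorem 4.3). The proof also carries the NP-hardness of finite satisfiability from the Horn to the core variant of DL-Lite with number restrictions.
- For every set of permitted cardinality intervals, and every selection among refinement, disjointness, and covering, we either prove these completeness results or give polynomial algorithms for both problems (Theorem 5.5). This classification is our main result.
- The upper bounds hold for relationships of any arity and with the keys and identifiers of Definition 2.2, which turn out to have no effect on either problem (Theorem 3.5).

The rest of the paper has the following structure. Section 2 presents the schemata. Section 3 relates their legal states to systems of linear inequalities. Sections 4 and 5 treat the intractable and the tractable languages. Section 6 discusses related work and the origin of the techniques, and Section 7 concludes.

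## 2. Entity-Relationship Schemata

We recall the model of Calvanese et al. (1999) in a lighter notation, and extend it with three kinds of constraints.

### 2.1 Syntax

**Definition 2.1** An *ER schema* $\mathcal S$ consists of:

- a finite set $\mathcal E$ of *entities* with a binary relation $\preceq$, called ISA, whose reflexive transitive closure is $\preceq^*$;
- for each entity, a finite set of *attributes*, each with a basic domain, where basic domains are nonempty and pairwise disjoint;
- a finite set of *relationships*, each with its own nonempty finite set of *roles*, where each role $U$ has a *primary entity* $E_U$;
- for each role $U$ and each $E\in Sub(U)=\{E\mid E\preceq^*E_U\}$, a *cardinality interval* $[cmin(E,U),cmax(E,U)]$, with $cmin(E,U)\in\mathbb N$ and $cmax(E,U)\in\mathbb N\cup\{\infty\}$. ∎

Numbers are written in binary, and the default interval is $[0,\infty]$. A non-default interval for $E\ne E_U$ is a *refinement*. Two distinct roles of one relationship are *partners*. An attribute is *overloaded* if two entities give it different domains.

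**Definition 2.2** An *extended schema* is an ER schema with finitely many further constraints of the following kinds.

- A *Boolean constraint* is a propositional formula over $\mathcal E$. Special cases are a *disjointness* $\neg(E\wedge E')$ and a *covering* $E\to E_1\vee\dots\vee E_k$, with $k\ge0$.
- A *key* is a set of at least two roles of one relationship.
- An *identifier* for an entity $E$ is a set of attributes of $E$ and of *links*, where a link is an ordered pair of partners. It must contain an attribute with an infinite domain or at least two links. ∎

A key with a single role would be a maximum cardinality of 1, and we count it as such. Identifiers cover both attribute keys and weak entities that are identified by an owner and an attribute, or by several owners.

### 2.2 Semantics

A *database state* consists of a nonempty finite set of objects, a set of instances for each entity, a set of object-value pairs for each attribute, and a set of tuples for each relationship. A tuple $t$ assigns an object $t[U]$ to each role $U$ of its relationship. The *type of an object* is the set of entities of which it is an instance. We identify a set of entities with the truth assignment that makes exactly its members true.

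**Definition 2.3** A state is *legal* if the following conditions hold.

- If $E\preceq E'$, every instance of $E$ is an instance of $E'$.
- Every instance of $E$ has exactly one value for each attribute of $E$, and the value lies in the declared domain.
- Every component $t[U]$ is an instance of $E_U$. For every instance $o$ of $E\in Sub(U)$, the number of tuples with $t[U]=o$ lies between $cmin(E,U)$ and $cmax(E,U)$.
- The type of every object satisfies the Boolean constraints.
- No two distinct tuples agree on all roles of a key.
- For each identifier for $E$, no two distinct instances $o,o'$ of $E$ agree on all its attributes and links. They agree on a link $(U,V)$ if there are tuples $t,t'$ with $t[U]=o$, $t'[U]=o'$, and $t[V]=t'[V]$. ∎

### 2.3 Reasoning

An entity $E$ is *satisfiable* if it has an instance in some legal state. It *inherits* from $E'$ if in every legal state all its instances are instances of $E'$. In both decision problems the schema is part of the input.

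**Example 2.4** Let `Senior` and `Junior` be sub-entities of `Student`. Every student has exactly one senior tutor, and every senior tutors exactly two students. A second relationship says the same of junior tutors. Participation in a third relationship is refined to $[1,1]$ for seniors and to $[2,2]$ for juniors. The two sub-entities are then disjoint, and each contains half of the students. Hence they cover `Student`, although the schema contains no disjunction. ∎

## 3. Database States and Weightings

We first show that only the proportions in which types occur are relevant for reasoning.

### 3.1 Weightings

A *type* is a subset $\tau$ of $\mathcal E$ that is closed upward under $\preceq$. If $E_U\notin\tau$, let $lo_U(\tau)=hi_U(\tau)=0$. Otherwise let

$$lo_U(\tau)=\max_{E\in\tau\cap Sub(U)}cmin(E,U),\qquad hi_U(\tau)=\min_{E\in\tau\cap Sub(U)}cmax(E,U).$$

If $U$ is the only role of its relationship, we replace $hi_U(\tau)$ by $\min(hi_U(\tau),1)$.

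**Definition 3.1** A type $\tau$ is *consistent* if it satisfies the Boolean constraints, no two of its members give an attribute different domains, and $lo_U(\tau)\le hi_U(\tau)$ for all roles $U$. A *weighting* $x$ assigns a nonnegative rational number to each consistent type. Its *support* is the set of types of positive weight. Let

$$Lo_U=\sum_\tau lo_U(\tau)\,x(\tau),\qquad Hi_U=\sum_\tau hi_U(\tau)\,x(\tau),$$

where $\infty\cdot0=0$. The weighting is *admissible* if

$$Lo_U\le Hi_V\quad\text{for all partners }U,V.\tag{1}$$

A type is *realizable* if it is in the support of an admissible weighting. ∎

For a weighting understood from the context and a set $Y\subseteq\mathcal E$, we write $\|Y\|$ for the total weight of the types that meet $Y$. We abbreviate $\|\{E\}\|$ to $\|E\|$.

Let $u$ be the number of roles, and let $N$ be the maximum of 1 and the finite numbers in $\mathcal S$. Put

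$$r=u^2+u+1,\qquad W=r\cdot r!\,N^r,\qquad K=NW.$$

These numbers have polynomially many bits. Let $\mathcal S^K$ be obtained from $\mathcal S$ by replacing every maximum $\infty$, including the default ones, by $K$.

**Lemma 3.2** *Every realizable type is in the support of an admissible integer weighting with at most $r$ types in its support and total weight at most $W$. Moreover, $\mathcal S$ and $\mathcal S^K$ have the same realizable types.*

*Proof.* Let $x$ be admissible with support $T$, and let $\tau_0\in T$. Call a role $V$ *open* if $hi_V(\tau)=\infty$ for some $\tau\in T$. Let $T_0$ consist of $\tau_0$ and one such type for each open role.

Consider the system in nonnegative unknowns $y(\tau)$, $\tau\in T$, formed by the inequalities (1) with $V$ not open and by $y(\tau)\ge1$ for $\tau\in T_0$. It has at most $r$ rows, with integer coefficients of absolute value at most $N$, and a multiple of $x$ solves it. Every solution is admissible, since $Hi_V=\infty$ for open $V$.

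Add slack variables and take a basic feasible solution. It has at most $r$ nonzero entries. Multiply it by the absolute value of the determinant of the basis. The result still solves the inequalities, and by Cramer's rule its entries are integers bounded by $r!\,N^r$. This proves the first claim.

Since $K\ge N$, the schemata $\mathcal S$ and $\mathcal S^K$ have the same consistent types, and finite values of $hi_V$ are the same in both. A weighting admissible for $\mathcal S^K$ is admissible for $\mathcal S$. Conversely, the weighting constructed above has $Lo_U\le K$, and every $Hi_V$ that is infinite in $\mathcal S$ is at least $K$ in $\mathcal S^K$. □

### 3.2 Relationship between Weightings and Legal States

To build a state from a weighting we must avoid repeated tuples and respect keys and identifiers. We do all of this at once by eliminating short cycles.

**Lemma 3.3** *For every $d\ge3$ there are a nonempty set $Z$ of size $O(d^7)$ and involutions $\sigma_1,\dots,\sigma_d$ of $Z$ such that $\sigma_{i_k}\circ\dots\circ\sigma_{i_1}$ has no fixed point whenever $1\le k\le8$ and consecutive indices are distinct.*

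*Proof.* By a theorem of Erdős and Sachs (1963), there is a $d$-regular graph with $O(d^7)$ vertices and no cycle of length at most 8. Its bipartite double cover has the same properties, and by König's theorem the edges of the cover split into $d$ perfect matchings. Let $Z$ be its vertex set, and let $\sigma_i$ exchange the ends of each edge of the $i$-th matching. A fixed point would yield a closed walk of length $k$ that never uses an edge twice in succession. Such a walk contains a cycle of length at most $k$. □

**Proposition 3.4** *Let $\mathcal S$ be an extended schema.*

1. *In a legal state, the numbers of objects of each type form an admissible weighting.*
2. *For every nonzero admissible integer weighting $x$, there are an integer $z\ge1$ and a legal state with $z\,x(\tau)$ objects of each type $\tau$. The number of its objects and tuples is polynomial in $u$, $N$, and the total weight of $x$.*

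*Proof.* (1) An object of type $\tau$ is the $U$-component of between $lo_U(\tau)$ and $hi_U(\tau)$ tuples. Together with the other legality conditions, this makes $\tau$ consistent. Summing over the objects shows that the number of tuples of a relationship lies between $Lo_U$ and $Hi_V$ for any two of its roles.

(2) Take $x(\tau)$ objects of each type $\tau$. For a relationship $R$, let $y_R$ be the maximum of $Lo_U$ over its roles, and create $y_R$ *tokens*. For each role $V$ of $R$, consistency and (1) give $Lo_V\le y_R\le Hi_V$. We can therefore join each token of $R$ to one object by an edge labeled $V$, so that each object of type $\tau$ receives between $lo_V(\tau)$ and $hi_V(\tau)$ such edges. Let $H$ be the resulting bipartite multigraph. It has at most $uN\sum_\tau x(\tau)$ edges.

By Lemma 3.3, assign its own involution $\sigma_e$ of a set $Z$ to each edge $e$ of $H$. Let $H'$ have the vertices $(v,s)$, for $v$ a vertex of $H$ and $s\in Z$. For each edge $e$ between a token $t$ and an object $o$, and each $s\in Z$, join $(t,s)$ to $(o,\sigma_e(s))$ by a copy of $e$ with the same label. Each $(v,s)$ is incident to exactly one copy of each edge at $v$.

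Traversing a copy of $e$ in either direction applies $\sigma_e$ to the second coordinate. Consecutive edges of a cycle of $H'$ are copies of distinct edges. Hence $H'$ has no cycle of length at most 8, and in particular no parallel edges. Call a walk *reduced* if it never uses an edge twice in succession. Two reduced walks of length at most 4 with the same endpoints lie in a forest, and so they coincide.

The objects of the state are the pairs $(o,s)$, with the type of $o$. Each copy of a token defines a tuple through its labeled edges. Two distinct token copies cannot agree on two roles, since this would give two reduced walks of length 2 between them. Thus the keys hold, and distinct token copies define distinct tuples when the arity is at least 2. For arity 1 they do so because $hi_U\le1$. All cardinality constraints therefore hold.

By consistency we can give each object its required attribute values. We use pairwise distinct values in every infinite domain, which satisfies the identifiers containing an attribute with such a domain. Finally, if two distinct objects agree on a link $(U,V)$, they are joined by a reduced walk labeled $U,V,V,U$. Agreement on two links would give two different such walks. So the remaining identifiers hold as well. □

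**Theorem 3.5** *For extended schemata the following hold.*

1. *A type occurs in a legal state if and only if it is realizable. In particular, deleting keys and identifiers affects neither satisfiability nor inheritance.*
2. *Every realizable type occurs in a legal state with at most $r$ types and at most singly exponentially many objects and tuples.*
3. *Satisfiability is in NP and inheritance is in coNP.*

*Proof.* Items 1 and 2 follow from Lemma 3.2 and Proposition 3.4, since keys and identifiers play no part in Definition 3.1. For item 3, guess a weighting as in Lemma 3.2 and check that its types are consistent and that (1) holds. Then check that its support has a type containing $E$, or, to refute inheritance, a type containing $E$ but not $E'$. □

By item 1, Theorem 4.9 of Calvanese et al. (1999) extends to schemata with keys and identifiers, with no change in the translation into ALUNI. That theorem should be read as excluding unary relationships. A unary relationship with interval $[2,2]$ makes its entity unsatisfiable, whereas the translation has a model with one object and two copies of its tuple. Theorem 3.5 needs no such restriction.

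## 4. Intractable Languages

We now define the languages to be classified and prove the lower bounds.

### 4.1 Schema Languages

**Definition 4.1** Let $\Gamma$ be a set of nonempty intervals that contains $[0,\infty]$, and let $\mathcal F\subseteq\{\mathsf{ref},\mathsf{disj},\mathsf{cov}\}$. The *language* $L(\Gamma,\mathcal F)$ consists of the extended schemata whose intervals belong to $\Gamma$, whose Boolean constraints are disjointness and covering constraints, and which use

- refinements only if $\mathsf{ref}\in\mathcal F$,
- disjointness constraints or overloaded attributes only if $\mathsf{disj}\in\mathcal F$, and
- coverings only if $\mathsf{cov}\in\mathcal F$.

The set $\Gamma$ is *expansive* if $0<\min I<\max J<\infty$ for some $I,J\in\Gamma$, possibly equal. It is *contractive* if $0<\max I<\min J$ for some $I,J\in\Gamma$. The language is *separating* if $\mathsf{disj}\in\mathcal F$, or if $\mathsf{ref}\in\mathcal F$ and $\Gamma$ contains two disjoint intervals. ∎

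Overloading is grouped with disjointness because its only effect on types is to make two entities disjoint. The set $\Gamma$ may be infinite. Algorithms for a language are not required to check that their input belongs to it.

### 4.2 Reduction from Graph Coloring

In Example 2.4 two halves cover an entity exactly. An arbitrary $\Gamma$ need not offer convenient fractions, so we use coverings and disjointness that hold up to a small error.

**Proposition 4.2** *Satisfiability is NP-hard and inheritance is coNP-hard for $L(\Gamma,\mathcal F)$ in each of the following cases:*

- *(a) the language is separating and $\mathsf{cov}\in\mathcal F$;*
- *(b) the language is separating and $\Gamma$ is expansive;*
- *(c) $\mathsf{cov}\in\mathcal F$ and $\Gamma$ is contractive.*

*This holds with binary relationships only, without attributes, keys, or identifiers, and with an ISA relation that consists of one entity and its direct sub-entities.*

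*Proof.* We reduce from 3-colorability. Let $G$ be a loop-free graph with $n\ge1$ vertices. The schema has an entity $A$ with sub-entities $P_{v,c,i}$, for each vertex $v$, color $c\in\mathbb Z_3$, and $1\le i\le p$. We call them the *pieces* of $v$. The number $p$ is fixed below. We use four groups of constraints.

(D) Two distinct pieces are disjoint if they belong to the same vertex, or if they have the same color and belong to adjacent vertices.

A separating language can express (D). If $\mathsf{disj}\notin\mathcal F$, introduce for each such pair a binary relationship whose roles both have primary entity $A$ and the default interval. On its first role, give the two pieces disjoint intervals from $\Gamma$.

(C1) For each vertex $v$, the pieces of $v$ cover $A$.

(C2) For each edge $vw$ and color $c$, the pieces of $v$ and $w$ whose color is not $c$ cover $A$.

(Q) Take $I,J$ as in Definition 4.1. In case (b) put $a=\min I$ and $b=\max J$. In case (c) put $a=\max I$ and $b=\min J$. In both cases $a\in I$, $b\in J$, and $0<a<b<\infty$. Let $j$ be the least integer with $q=(b/a)^j\ge3n$, so that $j\ge1$ and $q=O(n)$. A *step* from $X$ to $Y$ is a new binary relationship with primary entities $X$ and $Y$, carrying the intervals $I$ and $J$, respectively. Put $X_0=A$ and take new entities $X_1,\dots,X_{j-1}$. Add a step from $X_{k-1}$ to $X_k$ for $1\le k<j$, and a step from $X_{j-1}$ to every piece.

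A step forces $a\,\sharp X\le b\,\sharp Y$ in case (b), and $b\,\sharp Y\le a\,\sharp X$ in case (c). Thus every piece has at least $\sharp A/q$ instances in case (b), and at most $\sharp A/q$ in case (c). The three schemata are as follows.

| Case | $p$ | Constraints |
|---|---|---|
| (a) | $1$ | (D), (C1) |
| (b) | $\lfloor q/3\rfloor$ | (D), (Q) |
| (c) | $\lceil q/3\rceil$ | (C1), (C2), (Q) |

They can be built in polynomial time. We show that $A$ is satisfiable if and only if $G$ is 3-colorable.

"⇒" Take a legal state in which $A$ is nonempty. Call an instance of $A$ *bad for $v$* if it does not lie in exactly one piece of $v$. In case (a) there are no bad instances. In case (b) the pieces of $v$ are disjoint, so the fraction of instances bad for $v$ is at most $1-3p/q<3/q$. In case (c) the pieces of $v$ cover $A$, so this fraction is at most $3p/q-1<3/q$. Since $3/q\le1/n$, some instance is bad for no vertex. The colors of its pieces define a coloring of $G$, which is proper by (D) or by (C2).

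"⇐" Let $\chi$ be a proper coloring. For $s\in\mathbb Z_3$ and $1\le i\le p$, let

$$\tau_{s,i}=\{A\}\cup\{P_{v,\chi(v)+s,i}\mid v\text{ a vertex}\}.$$

These $3p$ types are consistent, and each piece belongs to exactly one of them. We define a weighting.

In case (a), give each $\tau_{s,i}$ the weight $1/3$. In case (b), give each the weight $1/q$, and give $\{A\}$ the weight $1-3p/q$. In case (c), give each the weight $\alpha$, and give the type consisting of $A$ and all pieces the weight $\varepsilon$, where

$$\alpha=\frac{q-1}{q(3p-1)},\qquad\varepsilon=\frac{3p-q}{q(3p-1)}.$$

These numbers are nonnegative, and they satisfy $3p\alpha+\varepsilon=1$ and $\alpha+\varepsilon=1/q$. In cases (b) and (c), also give $\{X_k\}$ the weight $(a/b)^k$ for $1\le k<j$. The additional types are consistent in the cases where they are used.

Now $\|A\|=1$, and in cases (b) and (c) every piece $P$ has $\|P\|=1/q$. Hence $a\|X\|=b\|Y\|$ for every step from $X$ to $Y$. Since $a\in I$ and $b\in J$, both inequalities (1) for the step hold. For a relationship introduced for (D), the second role $V$ has $Lo_V=0$ and $Hi_V=\infty$, so (1) holds there too. By Theorem 3.5, $A$ is satisfiable.

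Finally, $A$ inherits from a new unconstrained entity if and only if $A$ is unsatisfiable. This gives the claim on inheritance. □

We can now answer the question left open by Calvanese et al. (1999).

**Theorem 4.3** *For ER schemata, satisfiability is NP-complete and inheritance is coNP-complete. Hardness holds for schemata without attributes, with binary relationships, with single inheritance of depth one, and with the intervals $[1,1]$, $[2,2]$, and $[0,\infty]$ only.*

*Proof.* This set of intervals is expansive, and with $\mathcal F=\{\mathsf{ref}\}$ the language is separating. Apply Proposition 4.2(b) and Theorem 3.5. □

The reduction also applies to DL-Lite$^{\mathcal N}_{core}$. Its inclusions have the form $B\sqsubseteq B'$ or $B\sqsubseteq\neg B'$, where $B$ and $B'$ are concept names or restrictions $\exists^{\ge k}R$ on a role or an inverse role. Take case (b) with explicit disjointness and $I=J=[1,2]$. A step from $X$ to $Y$ becomes a role $R$ with

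$$\exists^{\ge1}R\sqsubseteq X,\qquad X\sqsubseteq\exists^{\ge1}R,\qquad X\sqsubseteq\neg\exists^{\ge3}R,$$

and the same three inclusions for $R^-$ and $Y$. The finite models are exactly the legal states. So finite concept satisfiability in DL-Lite$^{\mathcal N}_{core}$ is NP-hard, and it is NP-complete by the known upper bound for the Boolean variant (WIMS, 2014).

## 5. Tractable Languages

We give three polynomial algorithms, and then show that they cover all remaining languages. By Theorem 3.5 we can ignore keys and identifiers and argue with weightings. The first two algorithms rely on the following observation.

**Lemma 5.1** *Let $\le$ be a preorder on at most $k$ elements, and let $M>k$. Let $g$ be a positive integer function that is constant on equivalence classes and satisfies $g(b)\ge Mg(a)$ whenever $a$ is strictly below $b$. Then there is an integer function $w$ on the classes such that, for all $b$,*

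$$\sum_{[a]\le[b]}w([a])=g(b)\qquad\text{and}\qquad(1-k/M)\,g(b)\le w([b])\le g(b).$$

*Proof.* The equation defines $w$ recursively. By induction, each class strictly below $[b]$ has a weight between $0$ and $g(b)/M$, which gives the bounds. □

### 5.1 Non-Expansive Schemata

A schema is *non-expansive* if, for all partners $U,V$, every positive $cmin(E,U)$ is at least as large as every finite $cmax(E',V)$.

**Proposition 5.2** *Satisfiability and inheritance are decidable in polynomial time for non-expansive schemata whose only Boolean constraints are disjointness constraints.*

*Proof.* The algorithm maintains a preorder $\sqsubseteq$ on $\mathcal E$, initially $\preceq^*$, and a set of *marked* entities, initially empty. The invariant is that every realizable type is closed upward under $\sqsubseteq$ and contains no marked entity. Write

$${\uparrow}E=\{E'\mid E\sqsubseteq E'\},\qquad l_U(E)=lo_U({\uparrow}E),\qquad h_V=hi_V({\uparrow}E_V).$$

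The first two rules are:

1. Mark $E$ if ${\uparrow}E$ is inconsistent or contains a marked entity.
2. Mark $E$ if $l_U(E)>0$ and $U$ has a partner $V$ such that $E_V$ is marked or $h_V=0$.

Rule 1 preserves the invariant because, for the schemata considered, a type containing an inconsistent type is inconsistent. In rule 2, every admissible weighting has $Hi_V=0$, hence $Lo_U=0$ and $\|E\|=0$.

When these rules change nothing, form a directed graph on the unmarked entities. It has an edge $E\to E'$ whenever $E\sqsubseteq E'$. It also has an edge $E\to E_V$ labeled $(U,V)$ whenever $U,V$ are partners, $l_U(E)>0$, and $h_V<\infty$. For a labeled edge, rule 2 and non-expansiveness give $1\le h_V\le l_U(E)$. So every admissible weighting satisfies

$$h_V\|E\|\le l_U(E)\|E\|\le Lo_U\le Hi_V\le h_V\|E_V\|.\tag{2}$$

Thus $\|\cdot\|$ is nondecreasing along all edges, and constant on each strongly connected component. The other two rules are:

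3. If $E\sqsubseteq E'$ and both lie in one component, add $E'\sqsubseteq E$.
4. If an edge $E\to E_V$ labeled $(U,V)$ lies within a component, then add $F\sqsubseteq E$ for every $F$ with $l_U(F)>0$, mark every $F$ with $l_U(F)>h_V$, and mark every $F\sqsubseteq E_V$ with $hi_V({\uparrow}F)<h_V$.

Rule 3 is sound because $\|E\|=\|E'\|$. In rule 4, all terms of (2) are equal. For each type $\tau$ in the support, this forces $lo_U(\tau)=h_V$ if $E\in\tau$, $lo_U(\tau)=0$ if $E\notin\tau$, and $hi_V(\tau)=h_V$ if $E_V\in\tau$. The three conclusions follow.

After every change we close $\sqsubseteq$ transitively and return to rule 1. There are at most $|\mathcal E|^2+|\mathcal E|$ changes. We claim that on termination ${\uparrow}E$ is realizable for every unmarked $E$.

Let $k=|\mathcal E|$ and $M=k(N+1)$. Number the components so that edges between different components lead to larger numbers, and let $g(E)=M^i$ on the $i$-th component. By rule 3, Lemma 5.1 applies to $\sqsubseteq$ on the unmarked entities. Give ${\uparrow}E$ the weight $w([E])$ for each unmarked class $[E]$. These types are consistent by rule 1, and $\|E\|=g(E)$ for every unmarked $E$.

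We check (1) for partners $U,V$. If no unmarked $F$ has $l_U(F)>0$, then $Lo_U=0$. Otherwise $E_V$ is unmarked and $h_V\ge1$. If $h_V=\infty$, then $Hi_V=\infty$. So assume that $h_V$ is finite. Then every unmarked $F$ with $l_U(F)>0$ has an edge to $E_V$. If none of them lies in the component of $E_V$, then

$$Lo_U\le kN\,\frac{g(E_V)}{M}=\Bigl(1-\frac kM\Bigr)g(E_V)\le w([E_V])\le Hi_V.$$

If one of them, say $E$, lies in that component, then closure under rule 4 gives

$$Lo_U\le h_V\|E\|=h_V\|E_V\|\le Hi_V.$$

This proves the claim. Hence $E$ is satisfiable if and only if it is unmarked, and $E$ inherits from $E'$ if and only if $E$ is marked or $E\sqsubseteq E'$. □

### 5.2 Concordant Schemata

A schema is *concordant* if, for each relationship, all the intervals on all its roles have a common point. In this case each inequality (1) says that an entity is at least as large as an average of unions of entities.

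**Proposition 5.3** *Satisfiability and inheritance are decidable in polynomial time for concordant schemata without overloaded attributes whose only Boolean constraints are coverings.*

*Proof.* By concordance, the only effect of a unary relationship on types is to exclude the entities $E$ with minimum at least 2. We replace it by the empty coverings $E\to\bot$ for these entities. We then pass to $\mathcal S^K$, which is still concordant. The consistent types are now exactly the models of the set $\Phi$ of clauses formed by the coverings and by $E\to E'$ for $E\preceq E'$.

Let $U,V$ be partners, let $c$ be a common integer point of the intervals of their relationship, and let $h=cmax(E_V,V)$. Thus $c\le h\le K$. Define

$$Y_j=\begin{cases}\{E\in Sub(U)\mid cmin(E,U)\ge j\}&\text{if }1\le j\le c,\\ \{E\in Sub(V)\mid cmax(E,V)<j\}&\text{if }c<j\le h.\end{cases}$$

A type $\tau$ meets exactly $lo_U(\tau)$ of the first $c$ sets. It meets exactly $h-hi_V(\tau)$ of the other sets if $E_V\in\tau$, and none of them otherwise. Hence (1) is equivalent to

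$$\|Y_1\|+\dots+\|Y_h\|\le h\,\|E_V\|.\tag{3}$$

We discard the trivial case $h=0$. The list $Y_1,\dots,Y_h$ has at most $2(|\mathcal E|+1)$ distinct members, and we store it with binary multiplicities.

The *nodes* are the sets in these lists, the singletons, and $\emptyset$. The algorithm adds clauses $E\to\bigvee X$ to $\Phi$, with the invariant that every realizable type satisfies $\Phi$. The models of such clauses include $\emptyset$ and are closed under union. So for each node $Y$ there is a largest model $\mu(Y)$ disjoint from $Y$. It is computed from $\mathcal E\setminus Y$ by repeatedly deleting the premise of a violated clause.

Write $X\sqsubseteq Y$ if every model that meets $X$ also meets $Y$, or equivalently if $X\cap\mu(Y)=\emptyset$. A *bound* at a node is a list of one of two kinds: a list $Y_1,\dots,Y_h$ from (3) is a bound at $\{E_V\}$, and the one-element list $X$ is a bound at $Y$ whenever $X\sqsubseteq Y$. In every admissible weighting, the value of $\|\cdot\|$ at a node is at least its average over each bound at that node.

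We partition the nodes into *blocks* as follows. Among the nodes not yet removed, consider the bounds none of whose members has been removed, and draw edges from each node to the members of these bounds at it. Remove a strongly connected component with no outgoing edge, call it the next block, and repeat. The partition has two properties.

(i) Every bound at a node either lies entirely in the block of that node or has a member in an earlier block. This is immediate from the construction.

(ii) In every admissible weighting, $\|\cdot\|$ is constant on each block. Indeed, take a node of minimum value in the block. A bound that supplied edges from this node lies in the block, and its average is at most the minimum. So all its members attain the minimum. By strong connectivity, the whole block does.

Suppose that $X$ and $Y$ lie in one block, $X\sqsubseteq Y$, and $Y\not\sqsubseteq X$. By (ii), every realizable type that meets $Y$ also meets $X$. We add $E\to\bigvee X$ to $\Phi$ for all $E\in Y$, and recompute $\mu$, $\sqsubseteq$, and the blocks. The preorder grows strictly each time, so this ends after polynomially many rounds. We claim that every $\mu(Y)$ is then realizable.

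Let $k$ be the number of nodes, $t$ the number of blocks, and $M=k+K$. Put $g(X)=M^{t-i}$ on the $i$-th block. By (i), equivalent nodes lie in the same block. By (i) and termination, $g(X)\ge Mg(Y)$ whenever $X$ is strictly below $Y$. Apply Lemma 5.1 to the reverse of $\sqsubseteq$, and give $\mu(Y)$, which depends only on the class $[Y]$, the weight $w([Y])$.

The type $\mu(Y)$ is disjoint from $X$ exactly when $X\sqsubseteq Y$. So the types disjoint from $X$ have total weight $g(X)$, and $\|X\|=g(\emptyset)-g(X)$. Inequality (3) becomes

$$g(Y_1)+\dots+g(Y_h)\ge h\,g(\{E_V\}).$$

By (i), either every term on the left equals $g(\{E_V\})$, or one term is at least $M\,g(\{E_V\})\ge h\,g(\{E_V\})$. This proves the claim.

Hence $E$ is satisfiable if and only if $E\in\mu(\emptyset)$, and $E$ inherits from $E'$ if and only if $E\notin\mu(\{E'\})$. □

### 5.3 Schemata without Refinement

The last case is a variant of the method of Lenzerini and Nobili (1990). We include it because the classification needs inheritance as well as satisfiability.

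**Proposition 5.4** *Satisfiability and inheritance are decidable in polynomial time for schemata without refinements, Boolean constraints, and overloaded attributes.*

*Proof.* In $\mathcal S^K$, the functions $lo_U$ and $hi_U$ take constant finite values $m_U$ and $n_U$ on the types containing $E_U$. To test whether $E_0$ fails to inherit from $E_1$, consider the following system in nonnegative unknowns $s_E,t_E$:

- $s_E\le s_{E'}$ and $t_E\le t_{E'}$ whenever $E\preceq E'$;
- $m_U(s_{E_U}+t_{E_U})\le n_V(s_{E_V}+t_{E_V})$ for all roles $U,V$ of one relationship, including $U=V$;
- $s_{E_0}\ge1$ and $s_{E_1}=0$.

A legal state of $\mathcal S^K$ that refutes inheritance gives a solution: let $s_E$ count the instances of $E$ outside $E_1$, and $t_E$ those inside $E_1$.

Conversely, scale a solution to integers. For each $i\ge1$, add weight 1 to each of the sets $\{E\mid s_E\ge i\}$ and $\{E\mid t_E\ge i\}$ that is nonempty. These sets are types, and they are consistent by the inequalities with $U=V$. The weighting is admissible because $\|E\|=s_E+t_E$. The type $\{E\mid s_E\ge1\}$ contains $E_0$ but not $E_1$.

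For satisfiability, omit $s_{E_1}=0$. Both systems are solvable in polynomial time by linear programming. □

### 5.4 The Classification

**Theorem 5.5** *For a language $L(\Gamma,\mathcal F)$, satisfiability is NP-complete and inheritance is coNP-complete if one of the following holds:*

- *(a) the language is separating and $\mathsf{cov}\in\mathcal F$;*
- *(b) the language is separating and $\Gamma$ is expansive;*
- *(c) $\mathsf{cov}\in\mathcal F$ and $\Gamma$ is contractive.*

*In all other cases both problems are decidable in polynomial time.*

*Proof.* The first part follows from Theorem 3.5 and Proposition 4.2. Assume that none of (a), (b), and (c) holds.

If the language is separating, then $\mathsf{cov}\notin\mathcal F$ and $\Gamma$ is not expansive, so Proposition 5.2 applies. If it is not separating, then $\mathsf{disj}\notin\mathcal F$, and there are three cases.

If $\mathsf{ref}\in\mathcal F$, the intervals of $\Gamma$ intersect pairwise. Any finitely many of them have a common point, namely their largest minimum. So Proposition 5.3 applies.

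If $\mathcal F=\{\mathsf{cov}\}$, then $\Gamma$ is not contractive, so its intervals other than $[0,0]$ intersect pairwise. Since there are no refinements, a relationship that carries $[0,0]$ is empty in every legal state. Replace it by the coverings $E_U\to\bot$ for its roles $U$ with positive minimum. The resulting schema is concordant, and Proposition 5.3 applies.

If $\mathcal F=\emptyset$, Proposition 5.4 applies. □

**Example 5.6** The table gives the complexity of satisfiability for some languages. The first column lists the intervals permitted besides $[0,\infty]$.

| Intervals | $\emptyset$ | ref | disj | cov | ref, cov | disj, cov |
|---|---|---|---|---|---|---|
| $[0,1],[1,1],[1,\infty]$ | P | P | P | P | P | NP-c. |
| $[1,2]$ | P | P | NP-c. | P | P | NP-c. |
| $[0,1],[2,\infty]$ | P | P | P | NP-c. | NP-c. | NP-c. |
| $[1,1],[2,2]$ | P | NP-c. | NP-c. | NP-c. | NP-c. | NP-c. |

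The two middle rows show that either of disjointness and covering can be the intractable construct, depending on the intervals. ∎

## 6. Related Work

We discuss earlier results on the same reasoning problems, and then the sources of our methods.

### 6.1 Finite Model Reasoning on Schemata

Lenzerini and Nobili (1990) decide the consistency of cardinality constraints without ISA by linear inequalities. Calvanese and Lenzerini (1994) add ISA by introducing unknowns for combinations of classes, which takes exponential time. Definition 3.1 is a form of their approach. Lutz, Sattler, and Tendera (2005) show that finite model reasoning is EXPTIME-complete in $\mathcal{ALCQI}$, which contains ALUNI. Balaban and Maraee (2013) give an efficient method for class diagrams with hierarchies, whose scope depends on the structure of the hierarchy. Ibáñez-García (2012) studies finite reasoning in DL-Lite with cardinality constraints.

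The closest result known to us is the NP-completeness of finite concept satisfiability in DL-Lite$^{\mathcal N}_{horn}$ and DL-Lite$^{\mathcal N}_{bool}$, obtained through itemset frequency constraints (WIMS, 2014). Our NP upper bound is therefore not new for binary relationships without identifiers. Theorem 4.3 obtains hardness in a weaker formalism, and Theorem 5.5 determines where hardness begins. Case (a) of Proposition 4.2 is essentially the lower bound of Artale et al. (2007). Cases (b) and (c) depend on finiteness.

Hartmann (2000) studies the interaction of cardinality constraints with keys and functional dependencies. For unrestricted models, Calvanese, De Giacomo, and Lenzerini (2001) handle identification constraints by means of tree-shaped models. The absence of short cycles plays the same part in Proposition 3.4.

### 6.2 Origin of the Techniques

Basic solutions as short certificates are familiar from probabilistic satisfiability (Georgakopoulos, Kavvadias, & Papadimitriou, 1988). Encoding 3-colorability by counting and disjointness appears in the work of Pratt-Hartmann (2008) on numerical syllogisms, where absolute class sizes can be stated. Proposition 4.2 adapts this idea to ratios that give only an approximate partition.

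Eliminating short cycles by a product construction is standard in finite model theory. Amarilli and Benedikt (2015) use it in the presence of functional dependencies. The rules of Proposition 5.2 adapt the cycle reversal of Cosmadakis, Kanellakis, and Vardi (1990), which was brought to description logics by Rosati (2008) and by Ibáñez-García, Lutz, and Schneider (2014). The blocks of Proposition 5.3 are analogous to the end components of a Markov decision process, and property (ii) is the usual minimum principle for superharmonic functions.

## 7. Conclusions

We have determined the complexity of finite satisfiability and inheritance in the ER model of Calvanese et al. (1999), and in every language given by a set of cardinality intervals and a selection among refinement, disjointness, and covering. All the lower bounds combine covering with disjointness. Over finite states, cardinalities can supply either construct implicitly: expansive intervals turn disjointness into approximate covering, and contractive intervals turn covering into approximate disjointness. In the remaining languages reasoning is polynomial.

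The classification does not address ISA between relationships, arbitrary functional dependencies among the roles of a relationship, or identifiers whose attributes all have finite domains and which have fewer than two links. These are natural subjects for a similar analysis.
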